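\documentclass[10pt,a4paper]{article}
\usepackage{appendix}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newtheorem{cor}{Corollary}
\newcommand{\X}{\mathbf X}
\newcommand{\E}{\mathbf E}
\newcommand{\B}{\mathbf B}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Si}{Si}

\begin{document}

\title{A Short Proof of Aliasing-truncation Error Bounds\\ for Stationary Sub-Gaussian Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The article gives short self-contained proofs of the two aliasing-truncation theorems of Kozachenko and Olenko. It starts with the mean square bound for centered, mean square continuous, stationary signals at times inside the sampling window. The main step compares the sampling sum with a Fej\'er mean centered at the time of reconstruction. This replaces the original analysis of trigonometric sums and removes two terms from the bound. Then, for strictly $\varphi$-sub-Gaussian signals, the tail bound for the error in $L_p([0,T])$, $p\ge1$, is derived from Jensen's and Markov's inequalities, with the original constants and the original range of tolerances.
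\end{abstract}

\section{Introduction}

The Whittaker-Kotel'nikov-Shannon (WKS) formula restores a bandlimited signal from infinitely many equidistant samples. In practice a signal $\X(t)$ need not be bandlimited, and one can compute only the finite sum
\begin{equation}\label{sum}
\X_n(t):=\sum_{k=-n}^{n}\sinc\left(\frac{\omega t}{\pi}-k\right)\X\left(\frac{k\pi}{\omega}\right),
\qquad \sinc y:=\frac{\sin \pi y}{\pi y},\quad \sinc 0:=1 .
\end{equation}
The difference $\X(t)-\X_n(t)$ is called the aliasing-truncation error.

For stationary random signals the two sources of this error were first treated separately. Belyaev \cite{bel} estimated the truncation error for bandlimited processes, and Brown \cite{bro78} estimated the aliasing error of the full series; see \cite{boch} for later work on mean square convergence. Kozachenko and Olenko studied bandlimited $\varphi$-sub-Gaussian processes in \cite{ko1}. In \cite{ko2} they removed the band limitation and obtained an explicit mean square bound for the combined error, together with a tail bound for its norm in $L_p([0,T])$.

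The proof in \cite{ko2}, the only one known to us, has three parts. Low frequencies are handled by \cite[Theorem~1]{ko1}, whose proof pairs the terms of the series and estimates real and imaginary parts separately. For high frequencies, the sample nearest to $t$ is isolated, and the remaining sum is reindexed and cut into a symmetric block and a remainder. The block is split again by partial fractions and is bounded by a telescoping sum and the sharp inequality
\begin{equation}\label{gibbs}
\left|\sum_{k=1}^{m}\frac{\sin k\theta}{k}\right|\le \Si(\pi):=\int_0^\pi\frac{\sin v}{v}\,dv .
\end{equation}
Finally, the passage to $L_p([0,T])$ is quoted from Kozachenko and Kamenshchikova \cite{kk}.

This paper proves both theorems of \cite{ko2} without using (\ref{gibbs}) or any result of \cite{kk,ko1,ko2}. The main simplification concerns high frequencies. Take the signal $e^{i\lambda t}$ and insert in (\ref{sum}) a triangular weight whose peak is at $t$. The weighted sum is an average of numbers of modulus one, so it is bounded by~1. The weight loses height linearly with the distance from $t$, while the sinc coefficients are inversely proportional to that distance. Hence removing the weight changes every term by at most the same number $r$, and no cancellation has to be analyzed. The same $r$ controls low frequencies, after one summation by parts.

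The tools are classical. Comparison with Fej\'er means is the standard way to bound the partial Fourier sums of a bounded function with coefficients $O(1/|k|)$, see \cite[Chapter~III]{zyg}. What is added here is the centering of the mean at the real number $\omega t/\pi$, which produces the required constant directly. Summation by parts already appears in \cite{ko1}. Related real-variable truncation estimates go back to Brown \cite{bro69}, and sharper bounds for tails of the same form are given by Sadov \cite{sad}. The general $L_p$ tail inequality is due to \cite{kk}. We prove what is needed by a condensed form of the usual moment method and claim no novelty for that step.

Section~\ref{sec2} states the mean square bound. Section~\ref{sec3} recalls $\varphi$-sub-Gaussian processes, and Section~\ref{sec4} states the result in $L_p([0,T])$. Section~\ref{sec5} draws a consequence for sample sizes and is followed by brief conclusions. The two proofs are in the appendices.

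\section{Mean square error bounds for non-bandlimited processes}\label{sec2}

This section states \cite[Theorem~1]{ko2} together with the smaller bound that the proof delivers.

Throughout, $\X(t)$, $t\in\mathbb R$, is a real, centered, mean square continuous process that is stationary in the wide sense. Its spectral function $F$ is defined by Bochner's representation
\begin{equation}\label{cov}
\B(\tau):=\E\,\X(t+\tau)\X(t)=\int_{\mathbb R}e^{i\tau\lambda}\,dF(\lambda).
\end{equation}
We exclude the zero process, so $\B(0)>0$. Let $n\ge1$ be an integer and $0<\Lambda<\omega$. Put
\[
\sigma(\Lambda):=\left(\int_{|\lambda|>\Lambda}dF(\lambda)\right)^{1/2},
\qquad
r_n(t):=\frac{|\sin\omega t|}{(n+1)\pi-\omega t}.
\]

\begin{theorem}\label{th1}
If $0\le t<(n+1)\pi/\omega$, then
\begin{equation}\label{new}
\left(\E|\X(t)-\X_n(t)|^2\right)^{1/2}\le a_n(t,\Lambda):=
\frac{2r_n(t)\sqrt{\B(0)}}{\cos\frac{\pi\Lambda}{2\omega}}+\bigl(2+(2n+1)r_n(t)\bigr)\sigma(\Lambda).
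\end{equation}
If $z\in(0,1)$, $t\ge0$ and $n\ge\frac{\omega t}{\pi\sqrt z}$, then {\rm(\ref{new})} applies and
\begin{equation}\label{old}
a_n(t,\Lambda)\le A_n(t,\Lambda):=\frac{\sqrt{C_n(t,\Lambda)}}{n}+D_n(t)\,\sigma(\Lambda),
\end{equation}
where
\begin{align*}
C_n(t,\Lambda)&:=\B(0)\left(\frac{4\omega t}{\pi^2(1-z)}
+\frac{4\left(z+1+\frac1n\right)}{\pi(1-z)^2\left(1-\frac\Lambda\omega\right)}\right)^2,\\
D_n(t)&:=2+\frac{2|\sin\omega t|}{\pi}\left(1+\Si(\pi)+\frac{\frac{\omega t}{\pi}+\frac12}{n-\frac{\omega t}{\pi}}\right).
\end{align*}
\end{theorem}

\begin{rem}
The bound of \cite{ko2} is $A_n(t,\Lambda)$. The proof shows that (\ref{old}) remains true when $\Si(\pi)$ is deleted from $D_n$ and the summand $4\omega t/(\pi^2(1-z))$ is deleted from $C_n$.
\end{rem}

If $0\le t\le T$ and $n\ge2\omega T/\pi$, then $r_n(t)\le 2/(\pi(n+2))$. The choice $\Lambda=2\omega/3$ in (\ref{new}) gives the following bound.

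\begin{cor}\label{cor1}
If $T>0$ and $n\ge 2\omega T/\pi$, then
\[
\sup_{t\in[0,T]}\left(\E|\X(t)-\X_n(t)|^2\right)^{1/2}\le
\tilde a_n:=\frac{8\sqrt{\B(0)}}{\pi n}+\left(2+\frac4\pi\right)\sigma\left(\frac{2\omega}{3}\right).
\]
\end{cor}

\section{$\varphi$-Sub-Gaussian random processes}\label{sec3}

This section collects the definitions needed for the second theorem. The general theory can be found in \cite{bul}.

\begin{definition}
An Orlicz N-function is an even convex function $\varphi:\mathbb R\to[0,\infty)$ that vanishes only at $0$ and for which $\varphi(y)/y$ tends to $0$ as $y\to0$ and to $\infty$ as $y\to\infty$. Its Young-Fenchel transform is $\varphi^*(u):=\sup_{y\in\mathbb R}(uy-\varphi(y))$.
\end{definition}

We write $f$ for the right derivative of $\varphi$ on $[0,\infty)$. By convexity, $f$ is nondecreasing and $\varphi(y)=\int_0^{|y|}f(v)\,dv$. It is customary to require also that $\lim_{y\to0}\varphi(y)/y^2>0$ (Condition~Q), but the proof does not use this.

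\begin{definition}
A centered random variable $\xi$ is $\varphi$-sub-Gaussian if, for some $a\ge0$,
\[
\E e^{y\xi}\le e^{\varphi(ay)}\quad\text{for all } y\in\mathbb R .
\]
The least such $a$ is denoted by $\tau_\varphi(\xi)$.
\end{definition}

\begin{definition}\label{ssub}
The process $\X$ is strictly $\varphi$-sub-Gaussian, or $SSub_\varphi(\Omega)$, with determinative constant $C_{\X}>0$, if every finite real linear combination $\xi$ of its values is $\varphi$-sub-Gaussian and satisfies $\tau_\varphi(\xi)\le C_{\X}(\E\xi^2)^{1/2}$.
\end{definition}

A centered Gaussian process has this property with $\varphi(y)=y^2/2$ and $C_{\X}=1$.

\section{Approximation in $L_p([0,T])$}\label{sec4}

This section turns from single time points to trajectories. Integrals over $t$ refer to a jointly measurable version of $\X$, which exists by mean square continuity.

\begin{theorem}\label{th2}
Let the process $\X$ of Section~{\rm\ref{sec2}} be $SSub_\varphi(\Omega)$, and let $p\ge1$, $T>0$. Suppose that $A$ is a measurable, almost everywhere positive function on $[0,T]$ such that
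\[
\left(\E|\X(t)-\X_n(t)|^2\right)^{1/2}\le A(t),\quad t\in[0,T],
\qquad S:=C_{\X}^p\int_0^TA^p(t)\,dt<\infty .
\]
Then $\int_0^T|\X(t)-\X_n(t)|^p\,dt$ is finite with probability~{\rm1}, and
\begin{equation}\label{tail}
\mathbf P\left\{\int_0^T|\X(t)-\X_n(t)|^p\,dt>\varepsilon\right\}
\le2\exp\left\{-\varphi^*\left((\varepsilon/S)^{1/p}\right)\right\}
\end{equation}
for every $\varepsilon>0$ satisfying
\begin{equation}\label{range}
\varepsilon>S\cdot\left(f\left(p\,(S/\varepsilon)^{1/p}\right)\right)^p .
\end{equation}
In particular, if $0<\Lambda<\omega$, $z\in(0,1)$ and $n\ge\frac{\omega T}{\pi\sqrt z}$, one may take $A(t)=A_n(t,\Lambda)$ or $A(t)=a_n(t,\Lambda)$.
\end{theorem}

\begin{rem}
The choice $A(t)=A_n(t,\Lambda)$ is \cite[Theorem~2]{ko2}, where $S$ is denoted by $S_{n,p}$. The condition on $n$ is implicit there, through the use of the mean square bound on the whole interval.
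\end{rem}

\begin{example}\label{ex1}
For a Gaussian process, $f(v)=v$ and $\varphi^*(u)=u^2/2$. Condition (\ref{range}) becomes $\varepsilon>p^{p/2}S$, and the right side of (\ref{tail}) equals $2\exp\{-\frac12(\varepsilon/S)^{2/p}\}$.
\end{example}

\section{Applications}\label{sec5}

This section shows how the smaller bound affects the choice of the sample size.

Since $A_n(T,\Lambda)\ge4\omega T\sqrt{\B(0)}/(\pi^2n)$, for fixed $T>0$ the original bound can tend to zero only if $n/\omega\to\infty$. The bound $\tilde a_n$ of Corollary~\ref{cor1} tends to zero as $\omega\to\infty$ already for $n=\lceil2\omega T/\pi\rceil$. Thus a sample size proportional to the sampling rate is enough.

Let $\X$ be Gaussian, $n\ge2\omega T/\pi$ and $0<\delta<1$. By Example~\ref{ex1} with $A(t)\equiv\tilde a_n$, the probability in (\ref{tail}) is at most $\delta$ whenever
\begin{equation}\label{design}
\tilde a_n<\frac{(\varepsilon/T)^{1/p}}{\sqrt{\max\left(p,\,2\ln(2/\delta)\right)}} .
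\end{equation}
This is the rule of \cite{ko2} for accuracy $\varepsilon$ and reliability $1-\delta$, with the new bound on the left.

\begin{example}
As in \cite[Example~4]{ko2}, let $T=\B(0)=1$, $p=2$, $\sigma^2(\Lambda)\le1/\Lambda$ and $\varepsilon=\delta=0.1$. The right side of (\ref{design}) exceeds $0.129$. For $\omega=350\pi$ and $n=700$ we have $\tilde a_n<0.125$, so these values are sufficient.
\end{example}

\section{Conclusions}

Both theorems of \cite{ko2} follow from one summation by parts, one Fej\'er average and one application of Jensen's inequality. The argument needs no auxiliary bandlimited process and no special treatment of the sample nearest to $t$, and it gives a smaller bound.

Natural further problems are
\begin{itemize}
\item to find the best factor in front of $\sigma(\Lambda)$ in (\ref{new});
\item to find a substitute for the centered Fej\'er mean when the samples are irregularly spaced.
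\end{itemize}

\appendix
\appendixpage

\section{Proof of Theorem~\ref{th1}}

We use three textbook facts of Fourier analysis, see, e.g., \cite{zyg}.
\begin{itemize}
\item[(F1)] The symmetric partial Fourier sums of a piecewise $C^1$ periodic function converge to it at each point of continuity.
\item[(F2)] Integrable periodic functions with the same Fourier coefficients agree almost everywhere.
\item[(F3)] For $L>0$ the Fej\'er kernel $K(v):=(1-\cos Lv)/(\pi Lv^2)$ is a probability density on $\mathbb R$, and $\int_{\mathbb R}e^{iyv}K(v)\,dv=\Delta(y):=\max(0,1-|y|/L)$.
\end{itemize}

Put $x:=\omega t/\pi$, $L:=n+1-x>0$ and $r:=r_n(t)=|\sin\pi x|/(\pi L)$. Let $g$ be the $2\pi$-periodic function equal to $e^{ix\theta}$ on $(-\pi,\pi]$. Its Fourier coefficients are the weights in (\ref{sum}):
\[
c_k:=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i(x-k)\theta}\,d\theta=\sinc(x-k),
\qquad (x-k)\,c_k=(-1)^k\,\frac{\sin\pi x}{\pi}.
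\]
Thus
\begin{equation}\label{ck}
|k-x|\,|c_k|=rL\quad\text{for all }k,\qquad\text{and}\qquad |k-x|\ge L\quad\text{for }|k|>n .
\end{equation}
Let $P(\theta):=\sum_{|k|\le n}c_ke^{ik\theta}$. Expanding the square and using (\ref{cov}), we get
\begin{equation}\label{iso}
\E|\X(t)-\X_n(t)|^2=\int_{\mathbb R}\left|e^{ix\theta}-P(\theta)\right|^2dF(\lambda),
\qquad\theta=\frac{\pi\lambda}{\omega}.
\end{equation}

\emph{Low frequencies.} Let $|\theta|<\pi$. By (F1), $e^{ix\theta}-P(\theta)$ is the limit of $\sum_{n<|k|\le M}c_ke^{ik\theta}$ as $M\to\infty$. Up to sign, the parts of this sum with $k>0$ and $k<0$ are $\sum_{j=n+1}^Mb_jw^j$, where $w=-e^{\pm i\theta}$ and $b_j=|c_{\pm j}|$. By (\ref{ck}), $r\ge b_{n+1}\ge b_{n+2}\ge\cdots\ge0$. Therefore
\[
\left|(1-w)\sum_{j=n+1}^Mb_jw^j\right|\le b_{n+1}+\sum_{j=n+2}^M(b_{j-1}-b_j)+b_M=2b_{n+1}\le2r .
\]
Since $|1-w|=2\cos(\theta/2)$, adding the two parts gives
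\begin{equation}\label{low}
\left|e^{ix\theta}-P(\theta)\right|\le\frac{2r}{\cos(\theta/2)},\qquad|\theta|<\pi .
\end{equation}

\emph{All frequencies.} Consider the $2\pi$-periodic function
\[
h(\theta):=\int_{\mathbb R}g(\theta+v)\,e^{-ixv}K(v)\,dv .
\]
It satisfies $|h|\le1$, because $|g|=1$. By Fubini's theorem and (F3), its $k$th Fourier coefficient is $c_k\Delta(k-x)$, which vanishes for $|k|>n$ by (\ref{ck}). So (F2) and (\ref{ck}) give, for almost all $\theta$,
\[
|P(\theta)-h(\theta)|\le\sum_{|k|\le n}|c_k|\bigl(1-\Delta(k-x)\bigr)\le\sum_{|k|\le n}|c_k|\,\frac{|k-x|}{L}=(2n+1)r .
\]
As $P$ is continuous, $|P|\le1+(2n+1)r$ everywhere. Hence
\begin{equation}\label{high}
\left|e^{ix\theta}-P(\theta)\right|\le2+(2n+1)r,\qquad\theta\in\mathbb R .
\end{equation}
In (\ref{iso}) use (\ref{low}) for $|\lambda|\le\Lambda$ and (\ref{high}) for $|\lambda|>\Lambda$. Since $\sqrt{\alpha+\beta}\le\sqrt\alpha+\sqrt\beta$, this proves (\ref{new}).

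\emph{Comparison of constants.} Let $x\le n\sqrt z$. Then $L>n-x\ge n(1-\sqrt z)\ge n(1-z)/2$. By concavity, $\cos(\pi y/2)\ge1-y$ on $[0,1]$. Therefore
\[
\frac{2r}{\cos\frac{\pi\Lambda}{2\omega}}\le\frac{4}{\pi n(1-z)\left(1-\frac\Lambda\omega\right)}
\le\frac1n\sqrt{\frac{C_n(t,\Lambda)}{\B(0)}},
\]
\[
(2n+1)r\le\frac{|\sin\omega t|}{\pi}\cdot\frac{2n+1}{n-x}
=\frac{2|\sin\omega t|}{\pi}\left(1+\frac{x+\frac12}{n-x}\right)\le D_n(t)-2 .
\]
These two inequalities give (\ref{old}). \qed

\section{Proof of Theorem~\ref{th2}}

For $t$ with $A(t)>0$ put $\xi(t):=(\X(t)-\X_n(t))/(C_{\X}A(t))$. Definition~\ref{ssub} gives $\tau_\varphi(\xi(t))\le1$, so
\[
\E e^{y|\xi(t)|}\le\E e^{y\xi(t)}+\E e^{-y\xi(t)}\le2e^{\varphi(y)},\qquad y\ge0 .
\]
Fix $\varepsilon>0$. Let $u:=(\varepsilon/S)^{1/p}$, and let $\nu$ be the probability measure on $[0,T]$ with density $C_{\X}^pA^p(t)/S$. Then
\[
I:=\int_0^T|\X(t)-\X_n(t)|^p\,dt=\varepsilon\int_0^T\left(\frac{|\xi(t)|}{u}\right)^pd\nu(t).
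\]
For $y\ge p/u$, Jensen's inequality and the inequality $v\le e^{v-1}$ yield
\[
\left(\frac I\varepsilon\right)^{uy/p}\le\int_0^T\left(\frac{|\xi(t)|}{u}\right)^{uy}d\nu(t)
\le\int_0^Te^{y|\xi(t)|-uy}\,d\nu(t).
\]
By Tonelli's theorem, the right side has expectation at most $2e^{\varphi(y)-uy}$. Hence $I<\infty$ with probability~1, and Markov's inequality gives
\begin{equation}\label{markov}
\mathbf P\{I>\varepsilon\}\le2e^{-(uy-\varphi(y))},\qquad y\ge p/u .
\end{equation}

Condition (\ref{range}) says that $u>f(p/u)$. Under it, $uy-\varphi(y)=\int_0^y(u-f(v))\,dv$ increases on $[0,p/u]$. Also, $uy-\varphi(y)<0$ for $y<0$. So the supremum of $uy-\varphi(y)$ over $y\ge p/u$ equals $\varphi^*(u)$, and (\ref{tail}) follows from (\ref{markov}).

Finally, if $n\ge\frac{\omega T}{\pi\sqrt z}$, the functions $A_n(\cdot,\Lambda)$ and $a_n(\cdot,\Lambda)$ are continuous on $[0,T]$ and have at most finitely many zeros. By Theorem~\ref{th1}, both are admissible choices of $A$. \qed

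\end{document}
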